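\documentclass[12pt]{extarticle}
\usepackage[a4paper, total={7in, 9in}]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{question}{Question}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cpi}{\boldsymbol{\pi}}

\begin{document}

\title{The Cost of Making Data Dyadic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ENCORE protocol of Cooper and Fickes edits blocks of data at random so that they follow the dyadic distribution implied by their Huffman code. We ask how many letters of a block of length $n$ it must change on average. The answer depends on the arithmetic of the source. For almost every Markov chain with positive transition probabilities, and almost every memoryless source on at least three letters, boundedly many changes suffice, and boundedly many bits of entropy suffice to make and to undo them. For these sources this confirms a suggestion of Cooper and Fickes. For a biased coin whose base-two log-odds are irrational, the number of changes instead tends to infinity, at a rate governed by the continued fraction of the log-odds. It has order $\sqrt{\log n}$ if the partial quotients are bounded, and it is $(\log n)^{1+o(1)}$ for almost every bias. We also construct another prefix code, with redundancy below one bit per block, for which $1+o(1)$ changes suffice for every chain with positive transition probabilities.
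\end{abstract}

\section{Introduction}

A Huffman code treats every word as though its probability were a power of $1/2$. When independent words really have these probabilities, the encoder emits fair coin tosses. The ENCORE protocol of Cooper and Fickes \cite{CF} arranges the right probabilities by editing the data: it sometimes replaces a block by a randomly chosen other block, and it sends the corrections in a second, encrypted stream. A replacement might alter one letter of the block or all of them. Here we ask how many letters \emph{must} be altered, a question which appears to be new. It measures how far the encoded text is from the true one, and it turns out to control both the randomness that the protocol consumes and the size of the stream that has to be encrypted.

We define these three costs in the next section and describe the Huffman code of a long block in Section \ref{Sec:Structure}. All of our sources have positive transition probabilities. In Section \ref{Sec:Typical} we show that the costs stay bounded as the block length $n$ grows, under a Diophantine condition which holds for almost every Markov source and for almost every memoryless source on three or more letters. Cooper and Fickes asked whether the randomness might be $O(1)$ for most Markov sources \cite[Question 3]{CF}; in this sense, and with a suitable transformation, it is. The simplest source is an exception. In Section \ref{Sec:Coin} we take a coin of bias $p<1/2$ for which $\log_2((1-p)/p)=[a_0;a_1,a_2,\dots]$ is irrational, with convergent denominators $q_k$. For large $n$ with $q_k\le\sqrt n<q_{k+1}$, the least expected number of altered letters lies between constant multiples of
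$$
\sqrt{a_1^2+\dots+a_k^2}\qquad\text{and}\qquad\sqrt{a_1^2+\dots+a_{k+1}^2},
$$
and the other two costs are unbounded as well. For quadratic irrationals we find exact asymptotics. Section \ref{Sec:Carry} shows that the growth is caused by the choice of code: a different prefix code needs at most $1+o(1)$ letters, $2+o(1)$ random bits and $2+o(1)$ bits of corrections per block, for every source. Section \ref{Sec:Questions} lists some open problems.

Earlier estimates are much coarser. Cooper and Fickes bound the change in expected codeword length by a quantity that grows at least linearly in $n$ \cite[Theorem 4.10]{CF}, and the randomness in terms of the smallest transformation probability. Marton's transportation inequality \cite{Marton} gives $O(\sqrt n)$ letters for distributions at bounded relative entropy from the source. Work on minimum-entropy couplings \cite{CGV,CKQGK} approximates the optimal entropy within a constant for arbitrary marginals, without evaluating it for ours. (Homophonic coding \cite{JKM} produces fair bits with no corrections at all, but it assigns many codewords to each word.) Closest in spirit are the studies of Huffman redundancy by Stubley \cite{Stubley} and Szpankowski \cite{Szp}, which involve the fractional parts of log-probabilities; the latter separates rational from irrational log-odds. Our costs depend on the fluctuations of those fractional parts, which connects them with the work of Beck \cite{Beck} and Borda \cite{Borda} on sums over irrational rotations.

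\section{The Costs of a Transformation}\label{Sec:Costs}

Fix a finite alphabet $\mathcal A$ with at least two letters. A \emph{source} is a stationary Markov chain on $\mathcal A$ whose transition matrix $P$ has only positive entries. It is \emph{memoryless} if the rows of $P$ are equal. Let $\Omega=\mathcal A^n$, and let $\sigma$ be the distribution of $n$ consecutive letters. Take a Huffman code for $\sigma$, breaking ties arbitrarily. Write $\ell(x)$ for the length of the codeword of $x$, and $\pi(x)=2^{-\ell(x)}$ for the implied distribution. ENCORE replaces a block $X\sim\sigma$ by a block $Y$ drawn from row $X$ of a matrix $B$, where:
\begin{enumerate}
\item each row of $B$ is a probability distribution;
\item $Y$ has distribution $\pi$;
\item a word $x$ with $\sigma(x)<\pi(x)$ is always kept;
\item any other word is either kept or replaced by a word $y$ with $\sigma(y)<\pi(y)$.
\end{enumerate}
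Equivalently, $(X,Y)$ is a coupling of $\sigma$ and $\pi$ with $\Pr[X=Y=x]=\min\{\sigma(x),\pi(x)\}$ for all $x$. We call such a coupling \emph{admissible}. With $d$ denoting Hamming distance and $H$ entropy in bits, define
$$
W_n=\min \E\, d(X,Y),\qquad R_n=\min H(Y|X),\qquad S_n=\min H(X|Y),
$$
each minimum being over admissible couplings. Thus $W_n$ counts altered letters. The quantity $H(Y|X)$ is the mean entropy of a row of $B$, which is the measure of randomness used in \cite{CF}. The quantity $H(X|Y)$ is the information needed to recover a block from its transformed version. These are costs of a single block; we make no claim about the security of the stream.

The following two lemmas use standard ideas and hold for any positive distributions $\sigma$ and $\pi$. We view the support of a coupling as a bipartite graph on two copies of $\Omega$.

\begin{lemma}\label{Lem:Transport}
Let $D:\Omega\times\Omega\to[0,\infty)$ vanish on the diagonal and satisfy the triangle inequality. The minimum of $\E D(X,Y)$ over all couplings is attained by an admissible coupling whose support is a forest. If $D$ is symmetric, the minimum equals the maximum of $\sum_x(\pi(x)-\sigma(x))\varphi(x)$ over all $\varphi$ with $|\varphi(x)-\varphi(y)|\le D(x,y)$.
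\end{lemma}
\begin{proof}
Among the minimizers, take one maximizing $\Pr[X=Y]$. Suppose $(x,z)$ and $(z,y)$ both have positive mass, with $x,y\ne z$. Moving a little mass from them to $(x,y)$ and $(z,z)$ increases $\Pr[X=Y]$ without increasing the cost. Hence there is no such $z$, and the coupling is admissible. The admissible couplings form a face of the transportation polytope, so the minimum is attained at an admissible vertex, and vertices have acyclic support. The last assertion is Kantorovich--Rubinstein duality.
\end{proof}

Write $\log$ for the base-two logarithm, $I(x)=-\log\sigma(x)$, and $t_\pm=\max\{\pm t,0\}$. For bounds related to the next one, see \cite{CGV,CKQGK}.

\begin{lemma}\label{Lem:Entropy}
Every coupling satisfies $H(Y|X)\ge\E(\ell(Y)-I(X))_+$ and $H(X|Y)\ge\E(\ell(Y)-I(X))_-$, where $\ell=-\log\pi$. If its support is a forest, the two sides of each inequality differ by at most $1$.
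\end{lemma}
\begin{proof}
Let $\rho$ be the joint distribution and $\mu(x,y)=\min\{\sigma(x),\pi(y)\}$. In both inequalities the left side minus the right side is $\E\log(\mu/\rho)(X,Y)$, which is nonnegative since $\rho\le\mu$. If the support is a forest, root its trees and assign each edge to its endpoint farther from the root. This assignment is injective, so the sum of $\mu$ over the support is at most $2$. Jensen's inequality gives $\E\log(\mu/\rho)\le1$.
\end{proof}

\section{Structure of the Implied Distribution}\label{Sec:Structure}

From now on $n$ is large. Implied constants, and positive constants called $c$, depend only on the source. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b=O(a)$. The fractional part of $u$ is $\{u\}$, and its distance to the nearest integer is $\|u\|$. Put $e(u)=\exp(2\cpi iu)$, where $\cpi=3.14\ldots$, and define
$$
f(u)=(\ln2)\,2^{\{u\}}-1 .
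$$
On the circle $\mathbb R/\Z$, this function has mean zero, bounded variation and a single jump. Its Fourier coefficients for $h\neq0$ are $\hat f(h)=\ln2/(\ln2-2\cpi ih)$, so $|\hat f(h)|\asymp1/|h|$.

We first show that, when all words are rare, a Huffman code essentially rounds $I(x)$ at a single threshold.

\begin{lemma}\label{Lem:Huffman}
Suppose $\max_x\sigma(x)\le\eta^2$, where $\eta\le1/20$. There are $t\in[1/4,2]$ and a set $\mathcal E\subseteq\Omega$ with $\pi(\mathcal E),\sigma(\mathcal E)\le6\eta$ such that
$$
t(1-3\eta)\le\pi(x)/\sigma(x)\le2t\qquad\text{for all }x\notin\mathcal E.
$$
\end{lemma}
\begin{proof}
Let $z$ be a leaf of least depth $m$ in the Huffman tree. No vertex at depth $m+1$ has weight greater than $\sigma(z)$, since exchanging its subtree with $z$ would improve the code. These vertices and the leaves at depth $m$ carry all the mass, and there are at most $2^{m+1}$ of them. Thus $1\le2^{m+1}\eta^2$, that is, $\max_x\pi(x)\le2\eta^2$.

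Order the words by decreasing $r=\pi/\sigma$. Let $\mathcal T$ be the shortest initial segment with $\pi(\mathcal T)\ge2\eta$, and let $2t$ be the least value of $r$ on $\mathcal T$. Then $r\le2t$ outside $\mathcal T$, and
$$
\sigma(\mathcal T)\le\pi(\mathcal T)\le2\eta+2\eta^2,\qquad\sigma(\mathcal T)\le\eta(1+\eta)/t.
$$
Let $\mathcal L=\{x:r(x)<t(1-3\eta)\}$. If $\mathcal L'\subseteq\mathcal L$ and $\pi(\mathcal L')\le\eta$, then adding $1$ to the lengths on $\mathcal T$ and subtracting $1$ from those on $\mathcal L'$ preserves Kraft's inequality. By optimality, $\sigma(\mathcal L')\le\sigma(\mathcal T)$. If $\pi(\mathcal L)>\eta$, we could choose such an $\mathcal L'$ with $\pi(\mathcal L')\ge\eta-2\eta^2$, and then
$$
\sigma(\mathcal L')>\frac{\eta(1-2\eta)}{t(1-3\eta)}\ge\frac{\eta(1+\eta)}t\ge\sigma(\mathcal T),
$$
a contradiction. So $\pi(\mathcal L)\le\eta$, and therefore $\sigma(\mathcal L)\le\sigma(\mathcal T)$. Take $\mathcal E=\mathcal T\cup\mathcal L$. Summing over its complement gives $1-6\eta\le2t$ and $t(1-3\eta)(1-6\eta)\le1$, whence $t\in[1/4,2]$.
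\end{proof}

For a source we take $\eta=(\max_x\sigma(x))^{1/2}$, which is exponentially small in $n$. Set $\lambda=t/\ln2$ and $U(x)=I(x)-\log t$. We also write $U$ for the random variable $U(X)$.

\begin{prop}\label{Prop:Density}
We have $\pi(x)=\lambda\sigma(x)\bigl(1+f(U(x))\bigr)+\varepsilon(x)$, where
$$
|\varepsilon(x)|\le4\sigma(x)\mathbf 1\{\|U(x)\|\le6\eta\}\quad\text{for }x\notin\mathcal E,\qquad\sum_{x\in\mathcal E}|\varepsilon(x)|=O(\eta).
$$
Moreover, $\E|\ell(Y)-I(Y)|=O(1)$.
\end{prop}
\begin{proof}
Let $r=\pi/\sigma$. Outside $\mathcal E$, the number $\log(r/t)=U-\ell$ lies in $[-6\eta,1]$. If $\|U\|>6\eta$ it must equal $\{U\}$, so $r=t2^{\{U\}}=\lambda(1+f(U))$. The bounds on $\varepsilon$ follow, because $t2^{\{U\}}\le4$ everywhere and $r\le4$ outside $\mathcal E$. Finally, $|\ell-I|=|\log r|$ is bounded outside $\mathcal E$. On $\mathcal E$ we have $\pi|\log r|\le\sigma$ where $r<1$, and $\log r\le I=O(n)$ where $r\ge1$. These words contribute $O(n\eta)$.
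\end{proof}

\begin{cor}\label{Cor:Entropy}
Every coupling satisfies
$$
H(Y|X)\ge\E(I(Y)-I(X))_+-O(1),\qquad H(X|Y)\ge\E(I(Y)-I(X))_--O(1),
$$
with equality up to $O(1)$ if its support is a forest. In particular, some admissible coupling has both $\E\,d(X,Y)=W_n$ and $H(Y|X)+H(X|Y)=O(1+W_n)$.
\end{cor}
\begin{proof}
Combine Lemma \ref{Lem:Entropy} with Proposition \ref{Prop:Density}. For the last statement, use Lemma \ref{Lem:Transport} with $D=d$, and note that $|I(x)-I(y)|\lesssim d(x,y)$.
\end{proof}

\section{Transforming a Typical Source}\label{Sec:Typical}

By Proposition \ref{Prop:Density}, whether a word needs more or less mass is essentially decided by the position of $U(x)$ on the circle. Changing a letter rotates that position. The task is therefore to move the surplus to the deficit using a few given rotations.

\begin{definition}
Let $\Delta$ be the set of numbers $\log\bigl(P_{\mathsf{ab}}P_{\mathsf{bc}}/(P_{\mathsf{ab'}}P_{\mathsf{b'c}})\bigr)$, where $\mathsf a,\mathsf b,\mathsf b',\mathsf c\in\mathcal A$ and $\mathsf b\ne\mathsf b'$. For $h\in\Z$, let $\delta(h)=\max_{\alpha\in\Delta}\|h\alpha\|$.
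\end{definition}

Lipschitz constants on $\Omega$ refer to $d$. We need the following well-known concentration inequality (see \cite{Marton}).

\begin{lemma}\label{Lem:Concentration}
If $\varphi$ is $1$-Lipschitz, then $\Pr[|\varphi(X)-\E\varphi(X)|\ge s]\le2\exp(-cs^2/n)$ for all $s\ge0$.
\end{lemma}
\begin{proof}
Two copies of the chain started at different letters can be coupled to disagree in $O(1)$ positions on average. Revealing the letters of $X$ in order thus gives a martingale with bounded increments, and Azuma's inequality applies.
\end{proof}

\begin{lemma}\label{Lem:Binomial}
For each $\alpha\in\Delta$ there are a constant $\theta\in(0,1)$, a sigma-algebra $\mathcal G$, two $\mathcal G$-measurable variables $m\le n$ and $U_0$, and a variable $K$ with the following properties.
\begin{enumerate}
\item $U=U_0+\alpha K$, and given $\mathcal G$, the variable $K$ is binomial with parameters $m$ and $\theta$.
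\item $\Pr[m<cn]=O(\exp(-cn))$.
\item If $\varphi$ is $1$-Lipschitz, so is $j\mapsto\E[\varphi(X)\mid\mathcal G,K=j]$.
\end{enumerate}
Consequently, $|\E\,e(hU)|\le\exp(-cn\delta(h)^2)+O(\exp(-cn))$ for all $h\in\Z$.
\end{lemma}
\begin{proof}
Let $\alpha$ arise from $\mathsf a,\mathsf b,\mathsf b',\mathsf c$. Call an even position $i<n$ \emph{active} if $X_{i-1}X_iX_{i+1}$ is $\mathsf{abc}$ or $\mathsf{ab'c}$. Let $\mathcal G$ record the set of active positions and the letters at all other positions. Let $m$ count the active positions, and let $K$ count those holding $\mathsf b'$. By the Markov property, the active letters are i.i.d.\ given $\mathcal G$, which proves (1). The function $m$ is $2$-Lipschitz and $\E m\asymp n$, so Lemma \ref{Lem:Concentration} gives (2). Deleting a random element from a uniform $j$-subset of the active positions leaves a uniform $(j-1)$-subset, which gives (3). Finally,
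$$
|\E\,e(hU)|\le\E|1-\theta+\theta e(h\alpha)|^m\le\E\exp(-cm\|h\alpha\|^2),
$$
and we choose $\alpha$ to attain $\delta(h)$.
\end{proof}

The next proof writes a smoothed version of $f$ as the divergence of a flow along the rotations in $\Delta$. Flows along several translations play a similar role in the circle squaring of Marks and Unger \cite{MU}.

\begin{theorem}\label{Thm:Bounded}
Suppose that $\delta(h)\ge ch^{-\kappa}$ for some $\kappa<1$ and all $h\ge1$. Then there are admissible couplings for which $\E\,d(X,Y)$, $H(Y|X)$ and $H(X|Y)$ are all $O(1)$ as $n\to\infty$.
\end{theorem}
\begin{proof}
We may assume $\kappa>1/2$. By Corollary \ref{Cor:Entropy} and Lemma \ref{Lem:Transport}, it suffices to show that $\sum_x\pi(x)\varphi(x)=O(1)$ for each $1$-Lipschitz $\varphi$ with $\E\varphi(X)=0$. We abbreviate $\varphi(X)$ to $\varphi$ and note that $|\varphi|\le n$. Fix $s$ with $1/2<s<1/(2\kappa)$, and let $Q=\lceil n^s\rceil$. By Lemma \ref{Lem:Binomial}, $\E\,e(hU)$ decays faster than every power of $n$, uniformly for $0<|h|\le2Q$. Hence
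\begin{equation}\label{eq:Poly}
\E\,G(U)=\int_0^1G+o(1)
\end{equation}
uniformly over trigonometric polynomials $G$ of degree at most $2Q$ with bounded coefficients.

\emph{Step 1: Smoothing.} Let $\Phi$ be the Fej\'er kernel of degree $Q-1$, and let $f_Q=f*\Phi$. Since $\Phi\geq0$, and $\Phi(u)\gtrsim Q$ for $\|u\|\le1/(2Q)$, applying (\ref{eq:Poly}) to translates of $\Phi$ gives $\Pr[\|U\|\le v]\lesssim v+1/Q$ for all $v\ge0$. Also $|f(u)-f(u-v)|\lesssim\|v\|+\mathbf1\{\|u\|\le\|v\|\}$. Therefore
$$
\E|f(U)-f_Q(U)|\lesssim\int_0^1\Phi(v)\bigl(\|v\|+1/Q\bigr)\,dv\lesssim\frac{\log Q}Q.
$$
By Lemma \ref{Lem:Concentration}, $|\varphi|\le\sqrt n\log n$ outside an event of probability $O(n^{-2})$. As $s>1/2$, Proposition \ref{Prop:Density} now gives
\begin{equation}\label{eq:Smooth}
\sum_x\pi(x)\varphi(x)=\lambda\,\E[\varphi f_Q(U)]+o(1).
\end{equation}

\emph{Step 2: The flow.} Among $1,\dots,L$, take the $i$ integers with the smallest values of $\delta$, and adjoin $0$. Two of these $i+1$ integers differ by at most $L/i$. Since $\delta$ is even and subadditive, the $i$-th smallest value is $\gtrsim(i/L)^\kappa$. Thus $\sum_{h\le L}\delta(h)^{-2}\lesssim L^{2\kappa}$, and summing over dyadic ranges shows that
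$$
\sum_{h\ge1}\frac1{h^2\delta(h)^2}<\infty.
$$
For $h\ne0$, choose $\alpha(h)=\alpha(-h)\in\Delta$ attaining $\delta(h)$, and define the real functions
$$
g_\alpha(u)=\sum_{0<|h|<Q,\ \alpha(h)=\alpha}\frac{\hat f_Q(h)}{e(h\alpha)-1}\,e(hu).
$$
Then $f_Q(u)=\sum_{\alpha\in\Delta}\bigl(g_\alpha(u+\alpha)-g_\alpha(u)\bigr)$, and the coefficients of each $g_\alpha$ have bounded sum of squares. It follows that $\max|g_\alpha|=O(n)$ and, by (\ref{eq:Poly}), that $\E\,g_\alpha(U)^2=O(1)$.

\emph{Step 3: Summation by parts.} Fix $\alpha$ and apply Lemma \ref{Lem:Binomial}. Write $b_j=\Pr[K=j\mid\mathcal G]$ and $\psi_j=\E[\varphi\mid\mathcal G,K=j]$, both taken to be zero outside $[0,m]$. Then
$$
\E\bigl[\varphi\,(g_\alpha(U+\alpha)-g_\alpha(U))\mid\mathcal G\bigr]=\sum_{j=0}^{m+1}g_\alpha(U_0+j\alpha)\,(b_{j-1}\psi_{j-1}-b_j\psi_j).
$$
The event $m<cn$ and the terms with $|j-\theta m|>\theta(1-\theta)m/2$ contribute exponentially little to the expectation. For the remaining terms,
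$$
\frac{b_{j-1}}{b_j}=1+\frac{j-\theta(m+1)}{\theta(m-j+1)}=1+O\Bigl(\frac{1+|j-\theta m|}n\Bigr).
$$
Since $|\psi_j-\psi_{j-1}|\le1$ and $|\psi_j|\le n$, we get $|b_{j-1}\psi_{j-1}-b_j\psi_j|\lesssim b_j(1+|\psi_j||j-\theta m|/n)$. The inequalities of H\"older and Jensen give
$$
\bigl|\E[\varphi\,(g_\alpha(U+\alpha)-g_\alpha(U))]\bigr|\lesssim o(1)+\|g_\alpha(U)\|_2\Bigl(1+\frac{\|\varphi\|_4\,\|K-\theta m\|_4}n\Bigr).
$$
Both $L^4$ norms are $O(\sqrt n)$, so the right side is bounded. Summing over $\alpha$ and using (\ref{eq:Smooth}) finishes the proof.
\end{proof}

\begin{cor}\label{Cor:Typical}
The conclusion of Theorem \ref{Thm:Bounded} holds for Lebesgue-almost every positive transition matrix, and for Lebesgue-almost every memoryless source with $|\mathcal A|\ge3$. For these sources, the transformation changes the expected codeword length by $O(1)$.
\end{cor}
\begin{proof}
The pairs $(\alpha,\alpha')\in[0,1]^2$ with $\|h\alpha\|,\|h\alpha'\|<h^{-2/3}$ have measure at most $4h^{-4/3}$. By the Borel--Cantelli lemma, it suffices to find two elements of $\Delta$ which, as functions of the source, form a submersion into $\mathbb R^2$. For a memoryless source with letter probabilities $p_i$, take $\log(p_1/p_3)$ and $\log(p_2/p_3)$. For a Markov source with two letters called $0$ and $1$, the substitutions $000\to010$ and $001\to011$ give
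$$
\log\frac{P_{00}^2}{P_{01}P_{10}}\qquad\text{and}\qquad\log\frac{P_{00}}{P_{11}}.
$$
Moving mass from $P_{00}$ to $P_{01}$ gives both a negative derivative. Moving mass from $P_{11}$ to $P_{10}$ gives the first a negative derivative and the second a positive one. So the Jacobian has rank two.

For the last claim, $\E\ell(Y)=H(\pi)=H(\sigma)+H(Y|X)-H(X|Y)$, while $\E\ell(X)$ is within $1$ of $H(\sigma)$.
\end{proof}

The exponent $1$ in Theorem \ref{Thm:Bounded} is the true threshold, as the next result shows. It applies, for example, to the three-letter source $(1/2,1/3,1/6)$, for which $\delta(h)=\|h\log3\|$.

\begin{prop}\label{Prop:Converse}
If a memoryless source has $\delta(h)>0$ for all $h\ge1$ and $\liminf_{h\to\infty}h\delta(h)<\infty$, then $W_n\to\infty$.
\end{prop}
\begin{proof}
By Lemma \ref{Lem:Binomial}, $U$ modulo $1$ converges in distribution to the uniform law. Summing the formula of Proposition \ref{Prop:Density} shows that $\lambda\to1$, and then $\sum_x(\pi(x)-\sigma(x))G(U(x))\to\int fG$ for each continuous $G$ on the circle. Changing any one letter shifts $U$ by an element of $\Delta$. So if $w=\liminf W_n$ is finite, Lemma \ref{Lem:Transport} gives
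$$
\Bigl|\int fG\Bigr|\le w\max_{\alpha\in\Delta}\max_u|G(u+\alpha)-G(u)|.
$$
By the Hahn--Banach and Riesz theorems, there are finite signed measures $\nu_\alpha$ with $f(u)\,du=\sum_\alpha(\nu_\alpha^+-\nu_\alpha)$, where $\nu_\alpha^+$ denotes the translate of $\nu_\alpha$ by $\alpha$. Translation respects the Lebesgue decomposition, so we may replace each $\nu_\alpha$ by its absolutely continuous part. The Riemann--Lebesgue lemma then gives $|\hat f(h)|=o(\delta(h))$. Since $|\hat f(h)|\asymp1/h$, this forces $h\delta(h)\to\infty$, a contradiction.
\end{proof}

\section{Transforming a Biased Coin}\label{Sec:Coin}

In this section the letters are independent bits, equal to $1$ with probability $p<1/2$, and $\alpha=\log((1-p)/p)$ is irrational. Write $\alpha=[a_0;a_1,a_2,\dots]$, with convergents $p_k/q_k$. We use the standard facts \cite{Khinchin} that $|q_k\alpha-p_k|<1/q_{k+1}$, and that $\|h\alpha\|>1/(2q_k)$ for $0<h<q_k$.

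\begin{definition}
Let $A_k=(a_1^2+\dots+a_k^2)^{1/2}$ and $T_m(u)=\sum_{0\le i<m}f(u+i\alpha)$. Let $\Lambda_k$ be the mean absolute deviation of the numbers $T_m(0)$, $0\le m<q_k$, from their average.
\end{definition}

The recursion for $q_k$ gives $A_k\le q_k$. The role of $A_k^2$ as the variance of such sums is familiar from \cite{Beck,Borda}. We need a first-moment version, valid for every irrational and uniform in the starting point.

\begin{lemma}\label{Lem:Rotation}
Let $k\ge2$, $q=q_k$ and $g=q^{-1}\sum_{0\le m<q}T_m$. Uniformly in $u$ and $k$,
\begin{enumerate}
\item $T_q(u)=O(1)$ and $f(u)=g(u)-g(u+\alpha)+O(1/q)$;
\item $q^{-1}\sum_{0\le i<q}g(u+i\alpha)=O(1)$ and $q^{-1}\sum_{0\le i<q}|g(u+i\alpha)|=\Lambda_k+O(1)$;
\item $1+\Lambda_k\asymp A_k$, and the deviations defining $\Lambda_k$ have mean fourth power $O(A_k^4)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $s\in\Z/q\Z$, let $f^*(s)$ be $f(s/q)$ minus the average of these $q$ values. That average is $O(1/q)$. As $p_k$ is coprime to $q$, there is a unique function $\gamma$ of mean zero on $\Z/q\Z$ with $\gamma(s)-\gamma(s+p_k)=f^*(s)$.

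Suppose $\|u-s/q\|\le2/q$. For $0\le i<q$, the point $u+i\alpha$ is within $3/q$ of $(s+ip_k)/q$ on the circle, and these fractions are distinct modulo $1$. Since $f$ has bounded variation, the Denjoy--Koksma argument of comparing term by term gives
$$
T_m(u)=\gamma(s)-\gamma(s+mp_k)+O(1)\qquad(0\le m\le q).
$$
Taking $m=q$ proves (1), because $g(u)-g(u+\alpha)=f(u)-T_q(u)/q$. Averaging over $m$ gives $g(u)=\gamma(s)+O(1)$. In particular, if $\|u-s/q\|\le1/q$, then $g(u+i\alpha)=\gamma(s+ip_k)+O(1)$ for $0\le i<q$. Likewise, the deviations defining $\Lambda_k$ are $-\gamma(mp_k)+O(1)$. So (2) holds, and (3) will follow from
\begin{equation}\label{eq:Norms}
\|\gamma\|_2\gtrsim A_k\qquad\text{and}\qquad\|\gamma\|_4\lesssim A_k,
\end{equation}
in view of $\|\gamma\|_2\le\|\gamma\|_1^{1/3}\|\gamma\|_4^{2/3}$. These norms use the uniform probability measure.

A geometric sum shows that the $h$-th Fourier coefficient of $f^*$ is $q^{-1}\ln2/(2^{1/q}e(-h/q)-1)$, of modulus $\asymp1/|h|$ for $0<|h|\le q/2$. In that range $|h\alpha-hp_k/q|\le1/(2q)$, so $\|hp_k/q\|\asymp\|h\alpha\|$. Thus $\gamma(s)=\Gamma(s/q)$, where
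$$
\Gamma(u)=\sum_{-q/2<h\le q/2,\ h\ne0}c_he(hu),\qquad|c_h|\asymp\frac1{|h|\,\|h\alpha\|}.
$$
The frequency $h=q_{j-1}$ has $|c_h|\gtrsim a_j$. It occurs in this sum for every $1\le j<k$, and also for $j=k$ if $a_k\ge2$. No frequency arises from more than two values of $j$. This proves the first bound in (\ref{eq:Norms}).

Let $\Gamma_j$ be the part of $\Gamma$ with $q_{j-1}\le|h|<q_j$. The points $h\alpha$ with $0\le h<q_j$ are $1/(2q_j)$-separated on the circle, so the coefficients of $\Gamma_j$ satisfy
$$
\sum|c_h|^{4/3}\lesssim q_{j-1}^{-4/3}\sum_{l\ge1}(q_j/l)^{4/3}\lesssim a_j^{4/3}.
$$
By the Hausdorff--Young inequality, $\|\Gamma_j\|_4\lesssim a_j$ on the circle. The Littlewood--Paley theorem \cite[Chapter XV]{Zygmund} says that if a Fourier series is cut into blocks along a lacunary sequence, its $L^4$ norm is comparable to that of the square function of the blocks. Since $q_{j+2}\ge2q_j$, it yields
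$$
\|\Gamma\|_4^2\lesssim\sum_j\|\Gamma_{2j-1}+\Gamma_{2j}\|_4^2\lesssim A_k^2.
$$
Finally, $\|\gamma\|_4^4\le\int|\Gamma|^4+4q^{-1}\int|\Gamma|^3|\Gamma'|\lesssim\|\Gamma\|_4^4$, by H\"older's inequality and Bernstein's inequality $\|\Gamma'\|_4\lesssim q\|\Gamma\|_4$.
\end{proof}

Put $N=\sqrt n$, and fix any $k\ge2$ with $q=q_k\le N$. Let $K(x)$ now be the number of ones in $x$. On the slice $K=j$, the function $U$ takes a constant value $u_j=u_0+j\alpha$. For $j\in\Z$ write
$$
b_j=\sigma(K=j),\qquad\beta_j=\pi(K=j)-b_j,\qquad g_j=g(u_j),
$$
and let $\nabla w_j=w_j-w_{j-1}$ for any sequence $w$. The binomial probabilities satisfy
\begin{equation}\label{eq:Binomial}
|\nabla^rb_j|\lesssim N^{-r-1}\exp(-2|j-np|/N)\qquad(r=0,1,2).
\end{equation}
Indeed, $\nabla^rb_j$ is the coefficient of $z^j$ in $(1-z)^r(1-p+pz)^n$. At $z=\exp(\pm2/N)e(v)$ with $|v|\le1/2$, this polynomial is $O((1/N+|v|)^r|z|^{np}\exp(-cnv^2))$, and Cauchy's formula gives (\ref{eq:Binomial}).

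Let $\mathcal J=\{j:\|u_j\|\le6\eta\}$. Since $12\eta<1/(2q)$, distinct elements of $\mathcal J$ differ by at least $q$. Hence
\begin{equation}\label{eq:Threshold}
\sum_{j\in\mathcal J}b_j\bigl(1+|j-np|/N\bigr)\lesssim1/q.
\end{equation}
We can now reduce all three costs to one dimension. Let $V_n$ be the maximum of $\sum_j\beta_j\psi_j$ over all $1$-Lipschitz $\psi:\Z\to\mathbb R$, and let $\mu_n=\sum_jj\beta_j$.

\begin{lemma}\label{Lem:Reduction}
We have $V_n\le W_n\le V_n+O(N/q)$, and
$$
R_n=\tfrac\alpha2(V_n+\mu_n)+O(1),\qquad S_n=\tfrac\alpha2(V_n-\mu_n)+O(1).
$$
\end{lemma}
\begin{proof}
Every coupling satisfies $\E(I(Y)-I(X))_\pm=\frac\alpha2(\E|K(Y)-K(X)|\pm\mu_n)$. The formulas for $R_n$ and $S_n$ therefore follow from Corollary \ref{Cor:Entropy} and from Lemma \ref{Lem:Transport} with $D(x,y)=|K(x)-K(y)|$. Since $D\le d$, we also get $V_n\le W_n$.

Let $\varphi$ be $1$-Lipschitz on $\Omega$, and let $\psi_j$ be its average on the slice $K=j$. As in Lemma \ref{Lem:Binomial}, $\psi$ is $1$-Lipschitz. The remainder $\varphi'=\varphi-\psi_K$ has mean zero on each slice, and $|\varphi'|\le n$. Its variance on each slice is at most $4n$: reveal the positions of the ones in random order, and note that each changes the conditional mean by at most $2$. Since $\pi-\sigma-\varepsilon$ is constant on slices, Proposition \ref{Prop:Density} and (\ref{eq:Threshold}) give
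$$
\Bigl|\sum_x(\pi(x)-\sigma(x))\varphi'(x)\Bigr|=\Bigl|\sum_x\varepsilon(x)\varphi'(x)\Bigr|\lesssim N\sum_{j\in\mathcal J}b_j+n\eta\lesssim N/q.
$$
Duality completes the proof.
\end{proof}

\begin{theorem}\label{Thm:Coin}
Suppose $p<1/2$ and $\alpha=\log((1-p)/p)$ is irrational. Let $k\ge2$ and $n\ge q_k^2$, and put $\xi=\sqrt n/q_k+A_kq_k/\sqrt n$. Then
$$
W_n=\Lambda_k+O(\xi),\qquad R_n=\tfrac\alpha2\Lambda_k+O(\xi),\qquad S_n=\tfrac\alpha2\Lambda_k+O(\xi).
$$
Moreover, however large $\xi$ is, both $W_n$ and $R_n+S_n$ are at least $cA_k-O(1)$. The constants depend only on $p$.
\end{theorem}
\begin{proof}
Bounded values of $n$ can be absorbed into the constants. By Proposition \ref{Prop:Density} and Lemma \ref{Lem:Rotation}(1),
\begin{equation}\label{eq:Beta}
\beta_j=(\lambda-1)b_j+\lambda b_j(g_j-g_{j+1})+\varepsilon_j,\qquad|\varepsilon_j|\lesssim b_j/q+b_j\mathbf1\{j\in\mathcal J\}+\eta,
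\end{equation}
with $\varepsilon_j=0$ outside $[0,n]$. By (\ref{eq:Binomial}) and (\ref{eq:Threshold}), $\sum_j|\varepsilon_j|(1+|j-np|/N)\lesssim1/q$.

Let $\chi_j=N^{-1}\exp(-|j-np|/N)$. Call a sequence $w$ \emph{regular} if $w_j=O(\chi_j)$ and $\nabla w_j=O(\chi_j/N)$. For regular $w$,
\begin{equation}\label{eq:Regular}
\sum_jw_jg_j=O(\xi),\qquad\sum_jw_j|g_j|=\Lambda_k\sum_jw_j+O(\xi).
\end{equation}
To see this, cut $\Z$ into runs of length $q$. On each run $\chi$ varies by a bounded factor, and $\sum_j\chi_j=O(1)$. Replacing $w$ by its average on each run changes $w_j$ by $O(q\chi_j/N)$. By Lemma \ref{Lem:Rotation}, it changes the sums by $O(A_kq/N)$. Applying Lemma \ref{Lem:Rotation}(2) on each run then gives (\ref{eq:Regular}), as $\xi\ge1$.

By (\ref{eq:Binomial}), the sequences $b$ and $N\nabla b$ are regular. Since $\sum_j\beta_j=0$, summing (\ref{eq:Beta}) by parts gives
$$
\lambda-1=-\lambda\sum_jg_j\nabla b_j+O(1/q)=O(\xi/N).
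$$
Now let $\psi$ be $1$-Lipschitz. Subtracting a constant, we may assume $|\psi_j|\le|j-np|+1$. Then $\sum_jb_j|\psi_j|=O(N)$, and $\psi_{j-1}\nabla b_j$ is regular by (\ref{eq:Binomial}). A second summation by parts gives
$$
\sum_j\beta_j\psi_j=\lambda\sum_jg_j\bigl(b_j\nabla\psi_j+\psi_{j-1}\nabla b_j\bigr)+O(\xi)=\sum_jb_jg_j\nabla\psi_j+O(\xi).
$$
To replace $\lambda$ by $1$ we used $\sum_jb_j|g_j|\lesssim A_k\le N$. The increments $\nabla\psi_j$ can be any numbers in $[-1,1]$, so
$$
V_n=\sum_jb_j|g_j|+O(\xi)=\Lambda_k+O(\xi).
$$
Taking $\psi_j=j-np$ gives $\mu_n=O(\xi)$. The three formulas follow from Lemma \ref{Lem:Reduction}.

It remains to show that $V_n\ge cA_k-O(1)$. Let $F_t=\sum_{j\le t}\beta_j$, so that $V_n=\sum_t|F_t|$. In the window $|t-np|\le3N$ we have $b_t\asymp1/N$ and $b_{t-1}/b_t=1+O(1/N)$. There $Z_t=F_t/b_t$ satisfies
$$
Z_t-Z_{t-1}=\beta_t/b_t+O(|Z_{t-1}|/N).
$$
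Take a run of $2q$ consecutive integers in the window, and let $z$ be the average of $|Z_t|$ over it. The run contains at most two elements of $\mathcal J$. So for $s$ and $t$ in the run, (\ref{eq:Beta}) gives
$$
Z_t-Z_s=(t-s)(\lambda-1)+\lambda(g_{s+1}-g_{t+1})+O(1+z).
$$
If $t=s+q$, then $g_{s+1}-g_{t+1}=O(1)$ by Lemma \ref{Lem:Rotation}(1). Averaging over these pairs shows that $q|\lambda-1|\lesssim1+z$. Hence, for all $s$ and $t$ in the run,
$$
|g_{s+1}-g_{t+1}|\lesssim|Z_s|+|Z_t|+1+z.
$$
Averaging first over $s$ and then over $t$, and using both parts of Lemma \ref{Lem:Rotation}(2), we obtain $\Lambda_k\lesssim1+z$. Thus $z\ge cA_k-O(1)$. The run contributes $\gtrsim qz/N$ to $\sum_t|F_t|$, and the window contains at least $N/q$ disjoint runs. This proves the bound on $V_n$, and Lemma \ref{Lem:Reduction} transfers it to $W_n$ and $R_n+S_n$.
\end{proof}

To turn this into growth rates, we quote two known results. The second is also stated, with the value of $v$ given here, in \cite[Section 1]{Borda}.

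\begin{lemma}[\cite{Khinchin,DV,Philipp}]\label{Lem:Metric}
For almost every $\alpha$, we have $\log q_k\asymp k$, and both $\max_{1\le j\le k}a_j$ and $a_1+\dots+a_k$ are $k^{1+o(1)}$.
\end{lemma}

\begin{lemma}[Beck \cite{Beck}]\label{Lem:Beck}
For each quadratic irrational $\alpha$ there are constants $c_1\in\mathbb R$ and $v>0$ such that, for $m$ uniform on $\{1,\dots,L\}$,
$$
\frac{\sum_{i=1}^m(\{i\alpha\}-1/2)-c_1\ln L}{\sqrt{v\ln L}}
$$
converges to a standard normal distribution as $L\to\infty$. For $\alpha=(1+\sqrt5)/2$, we have $v=1/(60\sqrt5\ln\alpha)$.
\end{lemma}

\begin{cor}\label{Cor:Rates}
Let $p<1/2$, and suppose $\alpha=\log((1-p)/p)$ is irrational.
\begin{enumerate}
\item For large $n$ with $q_k\le\sqrt n<q_{k+1}$, we have $A_k\lesssim W_n\lesssim A_{k+1}$, and the same holds for $R_n+S_n$. Both tend to infinity, and each of $R_n$ and $S_n$ is unbounded.
\item For almost every $p$, both $W_n$ and $R_n+S_n$ are $(\log n)^{1+o(1)}$.
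\item For some $p$, we have $W_n\ge n^{1/2-o(1)}$ along a subsequence.
\item If the $a_k$ are bounded, then $W_n\asymp\sqrt{\log n}$ and $R_n\sim S_n\sim\frac\alpha2W_n$.
\item If $\alpha$ is a quadratic irrational, then $W_n\sim(\ln2)\sqrt{(v/\cpi)\ln n}$, with $v$ as in Lemma \ref{Lem:Beck}.
\end{enumerate}
\end{cor}
\begin{proof}
In (1) we have $\xi\le a_{k+1}+1+A_k$ and $A_k\ge\sqrt k$, so Theorem \ref{Thm:Coin} and Lemma \ref{Lem:Rotation}(3) give the bounds and the divergence. Taking instead $n=(Lq_k)^2$, with $L$ a large fixed integer, shows that $R_n,S_n\gtrsim A_k$ for large $k$. Part (2) follows from (1) and Lemma \ref{Lem:Metric}. For (3), take $a_k=q_{k-1}^k$ and $n=q_k^2$.

If the $a_k$ are bounded, choose $k$ with $q_k\asymp\sqrt n\,(\log n)^{-1/4}$. Then $A_k\asymp\sqrt{\log n}$ and $\xi=O((\log n)^{1/4})$. This proves (4) and shows that $W_n\sim\Lambda_k$.

For (5), the function $f(u)-(\ln2)(\{u\}-1/2)$ has mean zero and Fourier coefficients $O(h^{-2})$. Its sums along the rotation are bounded, because $\sum_{h\ge1}h^{-2}\|h\alpha\|^{-1}$ converges when the $a_k$ are bounded. Now normalize the deviations defining $\Lambda_k$ by $(\ln2)\sqrt{v\ln q_k}$. By Lemma \ref{Lem:Beck}, they become asymptotically standard normal after a deterministic shift. They have mean zero, and bounded fourth moments by Lemma \ref{Lem:Rotation}(3). By tightness and uniform integrability, the shift tends to zero and their absolute first moments tend to $\sqrt{2/\cpi}$. Since $\ln q_k\sim\frac12\ln n$, the formula follows.
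\end{proof}

The divergence can be very slow. If $\alpha$ is the golden ratio, part (5) says that $W_n/\sqrt{\ln n}$ converges to approximately $0.049$.

\section{Replacing the Huffman Code}\label{Sec:Carry}

The growth above arises because a Huffman code rounds almost all words of a given probability in the same direction, so that the errors accumulate over whole slices. We can prevent this by passing each rounding error to a neighboring word, as in the error diffusion of Floyd and Steinberg \cite{FS}. (B\"ocherer and Mathar \cite{BM} also depart from Huffman coding to obtain a dyadic distribution, with the aim of minimizing relative entropy.) No Markov assumption is needed here.

\begin{theorem}\label{Thm:Carry}
Let $\sigma$ be any positive distribution on $\Omega=\mathcal A^n$, and put $\zeta=2(\max_x\sigma(x))\log|\Omega|+1/|\Omega|$. There is a complete prefix code, with lengths $\ell'(x)<I(x)+1$, whose implied distribution $\pi'=2^{-\ell'}$ has an admissible coupling with $\sigma$ satisfying
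$$
\E\,d(X,Y)\le1+\zeta,\qquad H(Y|X)\le2+\zeta,\qquad H(X|Y)\le2+\zeta.
$$
For a source with positive transition probabilities, $\zeta$ is exponentially small in $n$.
\end{theorem}
\begin{proof}
Let $Q=|\Omega|$. List the words as $x_1,\dots,x_Q$ in Gray code order, so that consecutive words differ in one letter. Set $r_0=0$. Successively let $\tau_i$ be the largest integer power of $2$ not exceeding $r_{i-1}+\sigma(x_i)$, and carry forward the remainder $r_i=r_{i-1}+\sigma(x_i)-\tau_i$. Then
$$
0\le r_i<\tfrac12\bigl(r_{i-1}+\sigma(x_i)\bigr)<\tau_i,\qquad\sum_i\tau_i=1-r_Q.
$$
Thus $\sum_ir_i\le1$, and by induction $r_Q<\max_x\sigma(x)$. Kraft's inequality provides a prefix code with lengths $-\log\tau_i<I(x_i)+1$. Contracting the vertices of its tree that have only one child gives a complete code with $\pi'(x_i)\ge\tau_i$.

Let $L=2\log Q$. Define $D(x_i,x_j)=\min\{j-i,L\}$ if $j\ge i$, and $D(x_i,x_j)=L$ otherwise. This cost satisfies the triangle inequality, and $d\le D\le L$. We can turn $\sigma$ into $\pi'$ by moving mass $r_i$ from $x_i$ to $x_{i+1}$ for $i=1,\dots,Q-1$ in turn, and then distributing the final remainder $r_Q$ according to $\pi'-\tau$. The total cost is at most $1+Lr_Q$. By the triangle inequality and Lemma \ref{Lem:Transport}, some admissible coupling has $\E D(X,Y)\le1+Lr_Q$. This gives the first bound.

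Every row sum and column sum of the matrix with entries $2^{-D(x,y)}$ is at most $2+Q2^{-L}=2+1/Q$. By Gibbs' inequality, both conditional entropies are at most $\E D(X,Y)+\log(2+1/Q)\le2+\zeta$.
\end{proof}

\section{Future Directions}\label{Sec:Questions}

Theorem \ref{Thm:Bounded} shows that $W_n$ is bounded for typical sources, but does not evaluate it. Its proof and that of Proposition \ref{Prop:Converse} both lead to a flow problem on the circle.

\begin{question}
Under the hypothesis of Theorem \ref{Thm:Bounded}, does $W_n$ converge to the value of such a flow problem? What happens for chains in which some transitions are forbidden?
\end{question}

For a randomly chosen coin, $A_k$ is dominated by a few large partial quotients, so one should not expect the costs to concentrate. Dolgopyat and Sarig \cite{DS} prove limit theorems for closely related sums over random rotations.

\begin{question}
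If $p$ is uniform on $(0,1/2)$, does $W_n/\log n$ have a limiting distribution?
\end{question}

Corollary \ref{Cor:Rates} shows that $R_n+S_n\to\infty$ for irrational $\alpha$. For the two terms separately, it gives a limit when the partial quotients are bounded, and only unboundedness in general. By Lemma \ref{Lem:Reduction}, the issue is whether almost all of the mass can move in one direction.

\begin{question}
For which irrational $\alpha$ do both $R_n$ and $S_n$ tend to infinity?
\end{question}

Finally, our couplings solve linear programs of exponential size, and the code of Theorem \ref{Thm:Carry} is defined by a pass through all of $\Omega$. Long blocks would call for a more explicit description.

\begin{question}
Can a code and transformation with bounded costs be implemented, for every source, in time polynomial in $n$? What are the best constants in Theorem \ref{Thm:Carry}?
\end{question}

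\end{document}
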